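# The Power and Limits of Efficient $\ell_\infty$ Attacks against Multiple Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a polynomial-time adversary can attack a set of linear classifiers under an $\ell_\infty$ noise budget. Suppose that some randomized attack of budget $\varepsilon$ fools each of $n$ classifiers on $k$ classes with probability $\lambda$. We prove that efficient attacks have a sharp threshold at budget $\varepsilon\sqrt{(k-1)/\lambda}$. Above it, a semidefinite program followed by sign rounding fools every classifier with a probability that is independent of $n$ and of the dimension. Below it, achieving any constant probability is NP-hard, even when $\lambda=1$. More generally, at every budget we give a polynomial-time attack whose guarantee is NP-hard to improve, up to arbitrarily small slack. The hardness results use the recently proved Unique Games Theorem.

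## 1 Introduction

A learner who draws a classifier at random from a set forces the adversary to attack all of them at once. Perdomo and Singer [15] modeled this as a zero-sum game, in which the optimal attack is a distribution over noise vectors that maximizes the smallest error among the classifiers. For $n$ linear classifiers on $k$ classes, they compute it with a best response oracle that searches $k^n$ regions.

This leaves open what an efficient adversary can do against a large set. The question matters for evaluating defenses, since randomized ensembles have appeared robust only because the attacks run against them were weak [3]. One would like to know how much of this apparent robustness better algorithms can remove.

In this paper, we answer the question for linear classifiers in the $\ell_\infty$ threat model. If the game has value $\lambda$ at budget $\varepsilon$, then an efficient adversary can guarantee constant success when its budget is larger by a factor exceeding
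$$C^\star=\sqrt{\frac{k-1}{\lambda}},$$
and cannot when the factor is below $C^\star$. For example, suppose one perturbation of size $\varepsilon$ fools every member of a set of ten-class models. With budget $3.01\varepsilon$ we can efficiently fool each of them with constant probability. With budget $2.99\varepsilon$, reaching any constant probability is NP-hard.

**Contributions.** Our results all rest on one semidefinite relaxation of the game (Section 2).

- We give an attack that has constant success above $C^\star$, with a guarantee that tends to $1/2$ as the budget grows. It follows from a dimension-free inequality for random signs (Section 3).
- We compress the game to a constant number of coordinates, where it can be solved exactly. This attains the integrality gap of the relaxation at every budget (Section 4).
- We prove that beating the integrality gap is NP-hard, and deduce that $C^\star$ is the exact threshold (Section 5).

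As in [15], the adversary knows the classifiers. The only constraint on the noise is its norm, and we do not treat pixel-range constraints or nonlinear models.

**Related Work.** Perdomo and Singer [15] give efficient attacks when $n$ is constant, and when the classifiers are binary and can all be fooled at once. Their hardness theorem concerns hitting a prescribed loss exactly. Randomized ensembles were studied further in [16, 12]. Computing an exact best response is NP-hard [12, 5]. Through the link with halfspace learning noted in [12], the results of [4, 7] give a gap of $1-\delta$ versus $1/2+\delta$. For binary linear models, the attack of Dbouk and Shanbhag [3] fools at least one classifier when possible, and that of Gnecco Heredia et al. [5] fools an inclusion-maximal set. Neither guarantees a constant success probability.

The principle that integrality gaps determine hardness is due to Raghavendra [17]. We borrow rounding by compression from Raghavendra and Steurer [18], and our reduction adapts their work on Grothendieck's constant [19]. Those results concern constraints of bounded arity or bilinear objectives. A classifier applies a threshold to arbitrarily many coordinates with large, cancelling weights, so small coordinate errors can change its prediction. We control these errors with a fixed point construction, inspired by Maurey's extrapolation argument [11] and Krivine's preprocessing of Gram matrices [10]. A qualitative form of Lemma 3(i), for some small constant $a$, is essentially dual to Maurey's factorization of operators from $\ell_\infty$ into $L_0$.

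## 2 Relaxing the Game to Its First Two Moments

Fix a point $x\in\mathbb R^d$ and a set $\mathcal C=\{c_1,\dots,c_n\}$ of linear classifiers on $k\ge2$ classes. Each gives the true label the strictly largest score at $x$. Put $r=k-1$. Normalizing the score gap of each wrong class gives a matrix $W_i\in\mathbb R^{r\times d}$, with rows $w_{il}$, such that
$$\text{the noise } v \text{ fools } c_i\iff \max W_iv\ge 1 .$$
Here $\max$ denotes the largest coordinate, and ties count as errors. Every matrix arises from some classifier.

An *attack of budget $\varepsilon$* is a distribution on $[-\varepsilon,\varepsilon]^d$. Its *success* is the minimum over $i$ of the probability that it fools $c_i$. The largest possible success is the value of the game, $\mathrm{val}_\varepsilon(\mathcal C)$. Only the set of fooled classifiers matters, so the game is finite and the minimax theorem applies. We rescale so that the adversary is promised $\mathrm{val}_1(\mathcal C)\ge\lambda$, where $\lambda\in(0,1]$.

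**Relaxed attacks.** A *relaxed attack* of budget $\varepsilon$ and success $\lambda$ is a pair $(m,\Sigma)$, with $m\in\mathbb R^d$ and $\Sigma\succeq0$, such that:

1. $m_j^2+\Sigma_{jj}\le\varepsilon^2$ for every coordinate $j$.
2. For every $i$, some finitely supported distribution $\mathbf q_i$ on $\mathbb R^d$, with mean $m$ and covariance $\preceq\Sigma$, fools $c_i$ with probability at least $\lambda$.

Thus each classifier may face its own noise distribution, which need not lie in the cube. The moments of a finitely supported attack form a relaxed attack. The second condition is a generalized Chebyshev problem, and these are known to be semidefinite programs [2, 20].

**Lemma 1.** *Given $\mathcal C$, $\lambda$ and $\eta>0$, if a relaxed attack of budget $1$ and success $\lambda$ exists, then one of budget $1+\eta$ and success $\lambda$ can be computed in polynomial time.*

The proof is in Appendix A, which also treats numerical precision for all of our algorithms.

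**The integrality gap.** Define
$$G_k(\lambda,C)=\inf\big\{\mathrm{val}_C(\mathcal C):\ \mathcal C\text{ has a relaxed attack of budget }1\text{ and success }\lambda\big\}.$$
The infimum is over all finite nonempty sets of $k$-class linear classifiers, in all dimensions. We will show that this purely geometric quantity is the success that an efficient adversary can guarantee.

## 3 Designing Attacks above the Critical Budget

A Gaussian with the moments of a relaxed attack can leave the cube by a factor of order $\sqrt{\log d}$. Clipping it introduces errors that may be much larger than the scores we want to preserve. We therefore first modify the covariance so that it dominates the covariance of its own rounding.

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Given such a matrix $Y$, let $g_1,\dots,g_d\in\mathbb R^N$ be the rows of a matrix whose $N$ columns are independent samples of $\mathcal N(0,Y)$. For $F:\mathbb R^N\to\mathbb R^N$, write $F[Y]$ for the matrix with entries $\mathbb E\langle F(g_j),F(g_{j'})\rangle$.

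**Lemma 2.** *Let $F$ be odd, with $\mathbb E\|F(g)\|_2^2=1$ for a standard Gaussian $g$. Let $a\in(0,1)$ and $b=(1-a)/2$. For every correlation matrix $X$ there is a correlation matrix $Y$ with*
$$Y=aX+bI+bF[Y].\tag{1}$$
*Iterating the right-hand side from $I$ converges to $Y$ at rate $1/2$.*

*Proof.* By the Hermite expansion, $F[Y]_{jj'}=\varphi(Y_{jj'})$, where $\varphi(y)=\sum_{t\ge1}\alpha_ty^t$ with $\alpha_t\ge0$ and $\sum_t\alpha_t=1$. The matrix $F[Y]$ is a Gram matrix with unit diagonal. Hence the right-hand side of (1) is a correlation matrix whose off-diagonal entries have absolute value at most $a+b=1-b$. For $|y|\le1-b$,
$$b|\varphi'(y)|\le\max_{t\ge1}\,tb(1-b)^{t-1}\le\tfrac12 .$$
Indeed, the term $t=1$ is $b<1/2$, and each other term is at most $(1-1/t)^{t-1}$. The map is therefore a contraction of this closed set of correlation matrices in the largest-entry norm. ∎

**An inequality for random signs.** Hyperplane rounding [6] of the fixed point preserves the size of every linear form with constant probability.

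**Lemma 3.** *Let $X$ be a correlation matrix, let $\sigma(w)=\sqrt{w^\top Xw}$, and let $a\in(0,1)$. There are efficiently samplable random vectors $s\in\{\pm1\}^d$ and $v\in[-1,1]^d$ such that, for every $w\in\mathbb R^d$,*

*(i) $\ \Pr[\langle w,s\rangle\ge a\,\sigma(w)]\ge\Omega\big((1-a)^2/\log\frac2{1-a}\big)$;*

*(ii) $\ \Pr[\langle w,v\rangle\ge a\,\sigma(w)]\ge\frac12-O(a)$.*

*The implied constants are absolute.*

No bound like (i) holds for $a>1$, even when $d=1$.

*Proof.* (i) Apply Lemma 2 with $N=1$ and $F=\mathrm{sign}$. Draw $g\sim\mathcal N(0,Y)$ and put $s=\mathrm{sign}(g)$. Fix $w\neq0$, and write $\sigma=\sigma(w)$, $S=\langle w,s\rangle$, $\theta=\sqrt{w^\top Yw}>0$ and $Z=\langle w,g\rangle/\theta$.

By (1), $\theta^2\ge a\sigma^2+b\|S\|_2^2$. Since $a+b\le1$, Cauchy–Schwarz gives
$$\theta\ge a\sigma+b\|S\|_2 .$$
From $\mathbb E[s_jg_{j'}]=\sqrt{2/\pi}\,Y_{jj'}$ we get $\mathbb E[SZ]=\theta\,\mathbb E|Z|$, and in particular $\|S\|_2>0$. Let $\mathcal A$ be the event $|S|\ge a\sigma$. Then
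$$\theta\,\mathbb E|Z|\le a\sigma\,\mathbb E|Z|+\|S\|_2\,\|Z\mathbf 1_{\mathcal A}\|_2 .$$
Together, the two displays give $\mathbb E[Z^2\mathbf 1_{\mathcal A}]\ge2b^2/\pi$.

The variable $Z$ is standard normal, so some $T=O(\sqrt{\log(1/b)})$ satisfies $\mathbb E[Z^2\mathbf 1_{|Z|>T}]\le b^2/\pi$. Hence $\Pr[\mathcal A]\ge b^2/(\pi T^2)$. The claim follows because $S$ is symmetric.

(ii) Use (i) with parameter $1/2$. It gives an absolute $p>0$ and independent sign vectors $s^0,s^1,\dots$ with $\Pr[|\langle w,s^h\rangle|\ge\sigma/2]\ge p$. Let $\xi_h$ be independent and uniform on $[-1,1]$, and put
$$v=\frac p2\sum_{h\ge0}(1-p/2)^h\,\xi_h\,s^h\in[-1,1]^d .$$
This vector is symmetric, so we may assume $\sigma>0$. Let $J$ be the first index with $|\langle w,s^J\rangle|\ge\sigma/2$. Given the sign vectors, the $J$th term of $\langle w,v\rangle$ has density at most $2(1-p/2)^{-J}/(p\sigma)$, and so does the whole sum. Since $\mathbb E(1-p/2)^{-J}\le2$, we get $\Pr[|\langle w,v\rangle|<a\sigma]\le8a/p$. Symmetry gives the claim. Keeping only $O(\log(2/a))$ terms costs at most another $a$. ∎

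**The attack.** The following algorithm applies Lemma 3 to the second moments of a relaxed attack.

> **Algorithm 1: Fixed Point Sign Attack**
>
> **Input:** classifiers $\mathcal C$, promised value $\lambda$, factor $t>1$.
>
> 1. Compute a relaxed attack $(m,\Sigma)$ of budget $\beta=(1+t)/2$ and success $\lambda$.
> 2. Let $X$ be $(\Sigma+mm^\top)/\beta^2$ with its diagonal raised to $1$. Put $a=\beta/t$ and $b=(1-a)/2$.
> 3. Starting from $Y=I$, iterate $Y\leftarrow aX+bI+\frac{2b}{\pi}\arcsin(Y)$, with $\arcsin$ applied entrywise.
>
> **Return:** $tC^\star\,\mathrm{sign}(g)$, where $g\sim\mathcal N(0,Y)$.

**Theorem 1.** *Let $t>1$ and $u=1-1/t$. Suppose $\mathcal C$ has a relaxed attack of budget $1$ and success $\lambda$, as it does when $\mathrm{val}_1(\mathcal C)\ge\lambda$. Then, in time polynomial in the input size and $1/u$, we can sample from an attack of budget $tC^\star$ and success at least*
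$$\max\Big\{\Omega\Big(\frac{u^2}{\log(2/u)}\Big),\ \frac12-O\Big(\frac1t\Big)\Big\}.$$
*The implied constants are absolute. The same lower bound holds for $G_k(\lambda,tC^\star)$.*

*Proof.* For each $i$,
$$\beta^2\sum_{l=1}^r\sigma(w_{il})^2\ \ge\ \mathbb E_{z\sim\mathbf q_i}\sum_{l=1}^r\langle w_{il},z\rangle^2\ \ge\ \lambda .$$
So some row $w$ of $W_i$ has $\sigma(w)\ge1/(\beta C^\star)$. The vector $tC^\star s$ fools $c_i$ whenever $\langle w,s\rangle\ge(\beta/t)\sigma(w)$. In Algorithm 1 we have $1-\beta/t=u/2$, so Lemma 3(i) gives the first bound. For the second, we may assume $t>2$. Take $\beta=2$ and use Lemma 3(ii). ∎

## 4 Computing the Best Efficient Attack at Every Budget

To attain $G_k(\lambda,C)$ itself, we reduce the game to constant dimension. A random projection preserves the scores of each classifier, but it stretches a few coordinates beyond the budget. Applying Lemma 2 to the error of normalizing these coordinates removes the problem.

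**Lemma 4.** *For all $r$ and $a,\delta\in(0,1)$ there are a constant $N$ and a randomized polynomial-time algorithm that maps a $d\times d$ matrix $\Sigma\succeq0$ to a matrix $A\in\mathbb R^{d\times N}$ such that:*

1. *Every row satisfies $\|A_j\|_2\le\sqrt{\Sigma_{jj}}/a$, with probability one.*
2. *For each $W\in\mathbb R^{r\times d}$, we have $WAA^\top W^\top\succeq W\Sigma W^\top$ with probability at least $1-\delta$.*

**Compressing the game.** Each coordinate $j$ is now described by a short vector $(m_j,A_j)$ of constant dimension. All such vectors are exact convex combinations of a fixed finite set of points. We give the adversary one variable per point and recover $v_j$ as the corresponding convex combination. The new game still has a good relaxed attack, and it is small enough to solve by searching over regions, as in [15].

**Theorem 2.** *Fix $k$ and $\eta,\delta>0$. There is a randomized polynomial-time algorithm that, given $\mathcal C$, $\lambda$ and $C$ with $\mathrm{val}_1(\mathcal C)\ge\lambda$, samples from an attack of budget $(1+\eta)C$ and success at least $G_k(\lambda,C)-\delta$.*

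Both proofs are in Appendix B. The algorithm does not need to know $G_k$. Unlike in Theorem 1, the exponent of its running time depends on $k$, $\eta$ and $\delta$.

## 5 No Efficient Attack Does Better

Every integrality gap can be turned into a hardness result, with no loss in $\lambda$. The reduction starts from the Unique Games Theorem, conjectured by Khot [8] and proved in the recent preprint [14].

**Theorem 3.** *Fix $k\ge2$, $\lambda\in(0,1]$, $C>0$ and $\eta,\delta\in(0,1)$. There is a polynomial-time reduction that maps a 3SAT formula to a set $\mathcal C'$ of $k$-class linear classifiers and a distribution $\nu$ on $\mathcal C'$ such that:*

1. *If the formula is satisfiable, then $\mathrm{val}_1(\mathcal C')\ge\lambda$.*
2. *Otherwise, every $v$ with $\|v\|_\infty\le(1-\eta)C$ fools a set of $\nu$-measure at most $G_k(\lambda,C)+\delta$.*

The proof is in Appendix C. Suppose an efficient attack of budget $(1-\eta)C$ had success $G_k(\lambda,C)+3\delta$ under the promise. On a satisfiable formula, a sample from it would fool $\nu$-measure at least $G_k(\lambda,C)+2\delta$ with probability at least $\delta$. This can be checked, so we would have $\mathrm{NP}=\mathrm{RP}$.

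**The complete picture.** Let $\mathrm{Eff}_k(\lambda,C)$ be the supremum of the success that a randomized polynomial-time adversary of budget $C$ can guarantee on all sets with $\mathrm{val}_1\ge\lambda$.

**Corollary 1.** *Assume $\mathrm{NP}\neq\mathrm{RP}$, and fix $k\ge2$ and a rational $\lambda\in(0,1]$.*

1. *$\mathrm{Eff}_k(\lambda,C)=G_k(\lambda,C)$ at every continuity point of the monotone function $G_k(\lambda,\cdot)$, and so for all but countably many $C$.*
2. *$\mathrm{Eff}_k(\lambda,C)=0$ for $C<C^\star$, and $\mathrm{Eff}_k(\lambda,C)>0$ for $C>C^\star$.*
3. *If $(k,\lambda)\ne(2,1)$, then $\mathrm{Eff}_k(\lambda,C)\le1/2$ for all $C$, and it tends to $1/2$ as $C\to\infty$.*

*Proof.* Theorems 2 and 3 give $G_k(\lambda,C')\le\mathrm{Eff}_k(\lambda,C)\le G_k(\lambda,C'')$ whenever $C'<C<C''$. This proves the first claim. The lower bounds in the other two claims are Theorem 1, so it remains to bound $G_k$ from above.

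For the second claim, take one classifier in dimension $r$, with rows $e_l/C^\star$. No vector with $\|v\|_\infty<C^\star$ fools it. Consider the distribution with mass $\lambda/r$ on each $C^\star e_l$ and the remaining mass at $0$. It fools the classifier with probability $\lambda$, and each coordinate has second moment $1$. Hence $G_k(\lambda,C)=0$ for $C<C^\star$.

For the third claim, take $d=1$. The distribution on $\{1/M,-M\}$ with mean $0$ has variance $1$, and its mass at $1/M$ tends to $1$ as $M\to\infty$. If $\lambda<1$, use a classifier with a single row $M$, for large $M$. If $k\ge3$, use rows $M$ and $-1/M$, with $M>C$. Any further rows are zero. This classifier and its mirror image have a relaxed attack of budget $1$ and success $\lambda$, but no $v\in[-C,C]$ fools both. Hence $G_k(\lambda,C)\le1/2$. ∎

In the remaining case $(k,\lambda)=(2,1)$, a linear program fools all the classifiers. This is the setting of the convex relaxation in [15]. In every other case $C^\star>1$, so an efficient adversary who is held to the original budget can guarantee no constant success. Finding a closed form for $G_k$ above the threshold remains open.

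---

# Supplementary Material

**Guide to the Appendix**

- Appendix A proves Lemma 1 and discusses numerical precision.
- Appendix B proves Lemma 4 and Theorem 2.
- Appendix C proves Theorem 3.

## A Computing Relaxed Attacks

*Proof of Lemma 1.* The program has variables $m$, a symmetric matrix $M$, and blocks
$$B_{il}=\begin{pmatrix}\pi_{il}&z_{il}^\top\\ z_{il}&Z_{il}\end{pmatrix}\succeq0,\qquad i\in[n],\quad 0\le l\le r .$$
Its linear constraints are
$$M_{jj}\le1,\qquad \sum_{l=0}^rB_{il}=\begin{pmatrix}1&m^\top\\ m&M\end{pmatrix},\qquad \langle w_{il},z_{il}\rangle\ge\pi_{il}\ \ (l\ge1),\qquad \sum_{l=1}^r\pi_{il}\ge\lambda .$$

Given a relaxed attack, put $M=\Sigma+mm^\top$. Split $\mathbf q_i$ according to the first $l$ with $\langle w_{il},z\rangle\ge1$, using $l=0$ if there is none. The moment matrices of the pieces are feasible once we add $\Sigma-\mathrm{Cov}(\mathbf q_i)$ to $Z_{i0}$.

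Conversely, given a feasible point, let $\mathbf q_i$ put mass $\pi_{il}$ on $z_{il}/\pi_{il}$. Positivity of $B_{il}$ gives $z_{il}z_{il}^\top\preceq\pi_{il}Z_{il}$, and in particular $z_{il}=0$ when $\pi_{il}=0$. So $\mathbf q_i$ has mean $m$ and covariance $\preceq M-mm^\top$, and it fools $c_i$ with probability at least $\lambda$.

The feasible region is bounded. In time polynomial in the input size and $\log(1/\xi)$, the ellipsoid method finds a rational point with positive semidefinite blocks that violates the linear constraints by at most $\xi$. We correct the resulting measures as follows. Discard atoms of mass below $\sqrt\xi$. Rescale the masses with $l\ge1$ as little as possible so that their total lies in $[\lambda,1]$. Make the whole mass $1$ by reducing atom $0$ or adding mass at the origin. Then translate to restore the mean $m$.

By Cauchy–Schwarz, the covariance bound and the scores of the atoms with $l\ge1$ now fail by at most $\xi^{\Omega(1)}2^{\mathrm{poly}}$, where $\mathrm{poly}$ is a fixed polynomial in the input size. For exponentially small $\xi$, we absorb these errors by adding a small multiple of $I$ to $M-mm^\top$ and dilating by $1+\eta/2$. ∎

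**Numerical precision.** We describe the rounding algorithms in exact arithmetic. Their analysis uses only that $Y$ is a correlation matrix with $Y\succeq aX+bF[Y]+(b/2)I$. By (1) and the Lipschitz bound in Lemma 2, this survives off-diagonal errors of size $b/\mathrm{poly}(d)$. The function $\varphi$ is a Gaussian integral of constant dimension, and can be evaluated to this accuracy in polynomial time.

Since $Y\succeq(b/2)I$, sign vectors can be sampled with negligible error in total variation. For the same reason, the matrix $Q$ in the next proof has norm $O(b^{-1/2})$, so $V$ can be rounded toward zero at accuracy $1/\mathrm{poly}(d)$. Uniform variables are replaced by fine symmetric grids. Scale factors are replaced by nearby rationals, at the cost of an arbitrarily small change in $a$.

## B Analysis of the Compressed Game

*Proof of Lemma 4.* Write $\Sigma=\Delta X\Delta$, where $\Delta=\mathrm{diag}(\sqrt{\Sigma_{jj}})$ and $X$ is a correlation matrix. For $g\in\mathbb R^N$ let $e(g)=g/\sqrt N-g/\|g\|_2$. For a standard Gaussian $g$,
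$$\kappa^2:=\mathbb E\|e(g)\|_2^2=\mathbb E\Big(\frac{\|g\|_2}{\sqrt N}-1\Big)^2\le\mathbb E\Big(\frac{\|g\|_2^2}{N}-1\Big)^2=\frac2N .$$
Apply Lemma 2 with $F=e/\kappa$. Let $\Gamma\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,Y)$ columns, and let $V$ be $\Gamma$ with its rows scaled to unit length. We output $A=\Delta V/a$, which has the first property.

The error $\Theta=\Gamma/\sqrt N-V$ has rows $e(g_j)$. By (1),
$$\mathbb E[\Theta\Theta^\top]=\kappa^2F[Y]\preceq\frac{2}{bN}\,Y .$$
Fix $W$. Since $Y\succ0$, there is a matrix $Q$ whose rows form a basis of the row space of $W\Delta$ and which satisfies $QYQ^\top=I$. The entries of $Q\Gamma$ are then independent standard normals. Therefore
$$\mathbb E\Big\|\frac{Q\Gamma\Gamma^\top Q^\top}{N}-I\Big\|_F^2\le\frac{r(r+1)}N,\qquad \mathbb E\|Q\Theta\|_F^2\le\frac{2r}{bN}.$$
Take $N$ large in terms of $r$, $a$ and $\delta$. By Markov's inequality, with probability at least $1-\delta$,
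$$QVV^\top Q^\top\succeq aI=aQYQ^\top\succeq a^2QXQ^\top .$$
The rows of $W\Delta$ are combinations of the rows of $Q$, so this gives the second property. ∎

*Proof of Theorem 2.* Choose a rational $a<1$ with $a^{-3}\le1+\eta$. Use Lemma 1 to find a relaxed attack $(m,\Sigma)$ of budget $1/a$ and success $\lambda$. Use Lemma 4 to draw $A$, and compute
$$\mathcal I=\{i:\ W_iAA^\top W_i^\top\succeq W_i\Sigma W_i^\top\}.$$
Each $i$ belongs to $\mathcal I$ with probability at least $1-\delta$. If $\mathcal I$ is empty, output $0$.

**The compressed game.** The vectors $(m_j,A_j)\in\mathbb R^{N+1}$ have length at most $a^{-2}$. Fix a rational polytope that contains the ball of radius $a^{-2}$ and whose vertices have length at most $a^{-3}$. Its number $L$ of vertices is a constant. List the vertices as the rows of a matrix $(m',A')$.

Linear programming finds a nonnegative matrix $\Lambda\in\mathbb R^{d\times L}$ with unit row sums such that $\Lambda m'=m$ and $\Lambda A'=A$. The compressed game consists of the classifiers $W_i\Lambda$, for $i\in\mathcal I$.

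**Its value.** We claim that $(m',A'A'^\top)$ is a relaxed attack on this game, of budget $a^{-3}$ and success $\lambda$. The budget condition is the bound on the vertices. For $i\in\mathcal I$, put $M=W_iA$ and let $M^+$ be its pseudoinverse. Draw $z\sim\mathbf q_i$ and set
$$z'=m'+A'M^+W_i(z-m).$$
The vector $W_i(z-m)$ has mean zero and covariance $\preceq MM^\top$. Since $M^+M$ is an orthogonal projection, $z'$ has mean $m'$ and covariance $\preceq A'A'^\top$. The covariance bound also forces $W_i(z-m)$ into the range of $M$, so
$$W_i\Lambda z'=W_im+MM^+W_i(z-m)=W_iz .$$
This proves the claim. By rescaling and the definition of $G_k$, the compressed game has value at least $G_k(\lambda,C)$ at budget $a^{-3}C$.

**Solving it.** Take any $v'$ in the $L$-dimensional cube of radius $a^{-3}C$. The points of the cube that satisfy all the inequalities $\langle w_{il},\Lambda\,\cdot\rangle\ge1$ satisfied by $v'$ form a nonempty polytope. Each vertex of this polytope fools every classifier that $v'$ fools.

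There are at most $(nr+2L)^L$ such vertices in total. We enumerate them, find an optimal attack by linear programming, draw $v'$ from it, and output $\Lambda v'$. The output satisfies $\|\Lambda v'\|_\infty\le\|v'\|_\infty\le(1+\eta)C$. It fools each $c_i$ with probability at least $(1-\delta)G_k(\lambda,C)$. ∎

## C Hardness of Beating the Integrality Gap

A *translation game* is a bipartite graph on $U\cup U'$, together with a finite $\mathbb F_2$-vector space $K$ and an element $t_e\in K$ for each edge. A labeling $\sigma:U\cup U'\to K$ satisfies $e=(u,u')$ if $\sigma(u')=\sigma(u)+t_e$. The value of the game is the largest fraction of edges that a labeling satisfies.

**Unique Games Theorem** ([14, Theorem 1.1]). *For every $\zeta\in(0,1/2)$ there are a space $K$ and a polynomial-time reduction from 3SAT to translation games over $K$. Satisfiable formulas give value at least $1-\zeta$, and unsatisfiable formulas give value at most $\zeta$.*

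A random labeling satisfies a $1/|K|$ fraction of the edges in expectation, so $|K|\ge1/\zeta$.

### C.1 Preparing the Gap Instance

Write $G=G_k(\lambda,C)$, $\gamma=\eta/8$ and $B=(1-8\gamma)C$. Fix classifiers $W_1,\dots,W_n$, in some dimension $d$, that have a relaxed attack of budget $1$ and success $\lambda$, and whose value at budget $C$ is at most $G+\delta/8$. The minimax theorem gives a distribution $\mathbf p$ with
$$\Pr_{i\sim\mathbf p}[\max W_iv\ge1]\le G+\delta/8\qquad\text{for all }v\in[-C,C]^d.\tag{2}$$
Let $O_i$ be the open set $\{z:\max W_iz>1-\gamma\}$.

**Lemma 5.** *There are $m$ and $\Sigma$, with $m_j^2+\Sigma_{jj}=1$ and $\Sigma_{jj}>0$ for all $j$, and finitely supported distributions $\mathbf q_i$ with mean $m$ and covariance exactly $\Sigma$, such that $\mathbf q_i(O_i)>\lambda$ or $\mathbf q_i(O_i)=1$.*

*Proof.* Dilate the relaxed attack and its distributions by $1-\gamma/2$. Then $\mathbf q_i(O_i)\ge\lambda$. Raise the diagonal of $\Sigma$ until $m_j^2+\Sigma_{jj}=1$. Every diagonal entry increases, so now $\mathrm{Cov}(\mathbf q_i)\prec\Sigma$.

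Next, mix $\mathbf q_i$ with a point mass in $O_i$ of small weight, and translate to restore the mean. If the weight is small enough, atoms in $O_i$ stay there and $\mathrm{Cov}(\mathbf q_i)\prec\Sigma$ still holds. This gives the condition on $\mathbf q_i(O_i)$.

Finally, write $\Sigma-\mathrm{Cov}(\mathbf q_i)=\sum_hy_hy_h^\top$. Given $z\sim\mathbf q_i$, take a row $w$ of $W_i$ that maximizes $\langle w,z\rangle$, and flip the signs of the $y_h$ so that $\langle w,y_h\rangle\ge0$. Replace $z$ by $z+\sum_h\xi_hy_h$. Here the $\xi_h$ are independent, have mean zero and take values in $\{-\beta,1/\beta\}$, so they have variance one. The mean is unchanged and the covariance becomes $\Sigma$. The score $\langle w,z\rangle$ drops by at most $O(\beta)$, so for small $\beta$ the atoms in $O_i$ stay there. ∎

Choose $\rho\in(0,1)$ such that $\rho z+(1-\rho)m\in O_i$ for every $i$ and every atom $z\in O_i$ of $\mathbf q_i$. Let $H\ge1$ bound $\|W_i(\rho z+(1-\rho)m)\|_\infty$ over all $i$ and all atoms $z$ of $\mathbf q_i$. The remaining constants $\alpha,D,\tau,\zeta$ will be chosen in that order.

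### C.2 The Reduction

Let $\mu_j$ be the distribution on $\{\pm1\}$ with mean $m_j$. Its variance is $\Sigma_{jj}$. For $f:\{\pm1\}^K\to\mathbb R$, let $\hat f(S)$ denote its Fourier coefficients under $\mu_j^K$. Define the polynomial
$$(T_jf)(y)=\sum_{|S|\le D}\rho^{|S|}\hat f(S)\prod_{a\in S}\frac{y_a-m_j}{\sqrt{\Sigma_{jj}}},\qquad y\in\mathbb R^K,$$
where $D\ge1$. The map $T_j$ is linear, and it sends the function $s\mapsto s_a$ to $\rho y_a+(1-\rho)m_j$.

**Coordinates.** Given a translation game, a noise vector consists of a table $f_{u',j}:\{\pm1\}^K\to\mathbb R$ for each $u'\in U'$ and $j\in[d]$. It also contains one further table $h$, described below. For $u\in U$, define the average over the edges at $u$,
$$f_{u,j}(s)=\mathop{\mathbb E}_{e=(u,u')}f_{u',j}\big((s_{a+t_e})_{a\in K}\big).$$
For $\mathbf z=(z_a)_{a\in K}$ with $z_a\in\mathbb R^d$, let $P_u(\mathbf z)\in\mathbb R^d$ have $j$th coordinate $(T_jf_{u,j})\big((z_{a,j})_{a\in K}\big)$.

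**Classifiers.** The distribution $\nu$ draws $u\in U$ with probability proportional to its degree, then $i\sim\mathbf p$, and then $\mathbf z\sim\mathbf q_i^K$. There is one classifier for each triple $c=(u,i,\mathbf z)$ in its support. It is fooled when
$$\max W_iP_u(\mathbf z)+R_c(h)\ \ge\ 1-3\gamma ,\tag{3}$$
where $R_c$ is the linear functional defined next. The left side is a maximum of $r$ linear functions of the noise, so this is a $k$-class linear classifier.

**The repair term.** The term $R_c$ lets the adversary fool any sufficiently small set of classifiers. This is what avoids a loss in $\lambda$. Let $(\chi_c)_c$ be four-wise independent uniform signs on a uniform sample space $\Omega$ of polynomial size [1]. Choose rationals $\kappa_c>0$ with $1/4\le\nu(c)\kappa_c^2\le1$. For $h:\Omega\to\mathbb R$, put $R_c(h)=\alpha\kappa_c\,\mathbb E[h\chi_c]$.

**Lemma 6.** *Every $h$ satisfies $\mathbb E_{c\sim\nu}R_c(h)^2\le\alpha^2\|h\|_\infty^2$. Conversely, if $\mathbb E_{c\sim\nu}\,y_c^2\le\alpha^2/12$, then some $h$ with $\|h\|_\infty\le1$ has $R_c(h)=y_c$ for all $c$.*

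*Proof.* The first claim is Bessel's inequality. For the second, consider the compact convex set $\{(\mathbb E[h\chi_c])_c:\|h\|_\infty\le1\}$. Its support function at a unit vector $\theta$ is $\mathbb E|\sum_c\theta_c\chi_c|$. This sum has second moment $1$ and fourth moment at most $3$, so Hölder's inequality bounds the support function below by $1/\sqrt3$. The set therefore contains the Euclidean ball of radius $1/\sqrt3$. The vector $(y_c/(\alpha\kappa_c))_c$ lies in this ball. ∎

The construction has polynomial size. Its real constants are finite in number and independent of the formula. We round them to rationals so that $\nu$ moves by at most $\delta/8$ in total variation, and each score moves by at most $\gamma$ on the cube of radius $\max(1,C)$. It thus suffices to prove completeness with threshold $1-2\gamma$ in (3), and soundness with threshold $1-4\gamma$ and bound $G+7\delta/8$.

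### C.3 Completeness

Let $\sigma$ satisfy at least a $1-\zeta$ fraction of the edges. Call $(u,i,\mathbf z)$ *typical* if $\sigma$ satisfies at least a $1-\sqrt\zeta$ fraction of the edges at $u$, and at least $\lambda|K|$ of the points $z_a$ lie in $O_i$. The first condition fails with probability at most $\sqrt\zeta$. By Lemma 5, the law of large numbers and $|K|\ge1/\zeta$, the probability that the second fails also tends to $0$ with $\zeta$.

For small $\zeta$, Lemma 6 therefore gives $h$ with $\|h\|_\infty\le1$ such that $R_c(h)$ is $0$ on typical classifiers and $H+1$ on the others.

The attack uses this $h$, draws $b\in K$ uniformly, and sets $f_{u',j}(s)=s_{\sigma(u')+b}$. Its budget is $1$, and
$$P_u(\mathbf z)=\mathop{\mathbb E}_{e=(u,u')}\big[\rho\,z_{\sigma(u')+t_e+b}+(1-\rho)m\big].$$
All coordinates of $W_iP_u(\mathbf z)$ are at least $-H$, so atypical classifiers are always fooled.

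For a typical classifier, $z_{\sigma(u)+b}\in O_i$ with probability at least $\lambda$ over $b$. Every satisfied edge at $u$ contributes this same point to the average. In that event,
$$\max W_iP_u(\mathbf z)\ge1-\gamma-2H\sqrt\zeta\ge1-2\gamma$$
for small $\zeta$. Hence $\mathrm{val}_1(\mathcal C')\ge\lambda$.

### C.4 Soundness

We use the following form of the invariance principle of [13]. For a multilinear polynomial in independent standardized variables, the *influence* of a variable is the sum of the squared coefficients of the monomials that contain it.

**Lemma 7.** *Let $Z,Z'$ be random vectors in $\mathbb R^d$ with nonconstant coordinates, finite third moments, and equal means and covariances. For each $j$, let $P_j$ be a multilinear polynomial of degree at most $D$ in the $j$th coordinates of $|K|$ vectors, with variance at most $B^2$ and all influences at most $\tau$. Let $\psi:\mathbb R^d\to\mathbb R$ be smooth with bounded third derivatives. Then replacing independent copies of $Z$ by independent copies of $Z'$ changes $\mathbb E\,\psi(P_1,\dots,P_d)$ by $O(\sqrt\tau)$. The constant depends only on $Z,Z',D,B$ and $\psi$.*

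*Proof.* Replace the vectors one at a time. At step $a$, each $P_j$ is affine in the standardized $j$th coordinate of the $a$th vector. Its slope $\partial_aP_j$ and its intercept are independent of that vector. In the Taylor expansion of $\psi$, the terms of order at most two have equal expectations under $Z$ and $Z'$. The error at this step is thus $O(\sum_j\mathbb E|\partial_aP_j|^3)$.

By hypercontractivity [13, Section 3], a multilinear polynomial of bounded degree, in independent standardized variables with bounded third absolute moments, has $L_3$ norm at most a constant times its $L_2$ norm. So the error is $O(\sum_j\mathrm{Inf}_a(P_j)^{3/2})$. Now sum over $a$ and use $\sum_a\mathrm{Inf}_a(P_j)\le DB^2$. ∎

Suppose the translation game has value at most $\zeta$, and fix a noise vector with entries in $[-B,B]$. Choose $\alpha>0$ with $\alpha^2B^2/\gamma^2\le\delta/8$. By Lemma 6, $|R_c(h)|\le\gamma$ outside a set of $\nu$-measure $\delta/8$. It remains to bound the probability that $\max W_iP_u(\mathbf z)\ge1-5\gamma$.

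**Few vertices have an influential label.** This step is the standard decoding argument of [9]. For a table $f$ with index $j$, let $I_a(f)=\sum_{S\ni a,\,|S|\le D}\hat f(S)^2$. Then $I_a(f)\le B^2$ and $\sum_aI_a(f)\le DB^2$. Call $u$ *influential* if $I_a(f_{u,j})\ge\tau$ for some $a$ and $j$, and label it by such an $a$.

By convexity, $I_a(f_{u,j})\le\mathbb E_e\,I_{a+t_e}(f_{u',j})$. So at least a $\tau/(2B^2)$ fraction of the edges at $u$ have $I_{a+t_e}(f_{u',j})\ge\tau/2$. Each $u'$ has at most $2dDB^2/\tau$ labels $a'$ with $I_{a'}(f_{u',j})\ge\tau/2$ for some $j$. Label it by a random one of these, if there are any. The expected fraction of satisfied edges is at least
$$\Pr[u\text{ is influential}]\cdot\frac{\tau^2}{4dDB^4}.$$
This is at most $\zeta$. For small $\zeta$, influential vertices therefore have probability at most $\delta/8$.

**The other vertices yield true attacks.** Fix a vertex $u$ that is not influential. Lemma 7 applies to the polynomials $T_jf_{u,j}$. Let $\mathbf g=(g_a)_{a\in K}$ be independent samples of $\mathcal N(m,\Sigma)$. We first show that $P_u(\mathbf g)$ nearly respects the budget.

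Without the restriction $|S|\le D$, the operator $T_j$ would be the usual noise operator. On $\{\pm1\}^K$ that operator averages values of $f_{u,j}$, and so stays in $[-B,B]$. The restriction changes the result by at most $\rho^DB$ in $L_2(\mu_j^K)$. Hence
$$\Pr_{s\sim\mu_j^K}\big[|T_jf_{u,j}(s)|>B+\gamma C\big]\le\rho^{2D}/\gamma^2 .$$
Choose $D$ with $d\rho^{2D}/\gamma^2\le\delta/8$. For each $j$, apply Lemma 7 in dimension one, with a smooth cutoff between $B+\gamma C$ and $B+2\gamma C=(1-6\gamma)C$. A union bound gives
$$\Pr\big[\|P_u(\mathbf g)\|_\infty>(1-6\gamma)C\big]\le\delta/8+O(\sqrt\tau).\tag{4}$$

Next, let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $1-6\gamma$ and equal to $1$ above $1-5\gamma$. Apply Lemma 7 to $\mathbf q_i$ and $\mathcal N(m,\Sigma)$, with $\psi(y)=1-\prod_l\big(1-\phi(\langle w_{il},y\rangle)\big)$. This gives
$$\Pr_{\mathbf z\sim\mathbf q_i^K}\big[\max W_iP_u(\mathbf z)\ge1-5\gamma\big]\le\Pr\big[\max W_iP_u(\mathbf g)\ge1-6\gamma\big]+O(\sqrt\tau).\tag{5}$$

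The law of $P_u(\mathbf g)$ does not depend on $i$. Outside the event in (4), the vector $P_u(\mathbf g)/(1-6\gamma)$ lies in $[-C,C]^d$, so (2) applies to it. Averaging (5) over $i\sim\mathbf p$ therefore gives at most $G+2\delta/8+O(\sqrt\tau)$. The implied constant does not depend on $|K|$, so we can choose $\tau$ before $\zeta$ to make the last term at most $\delta/8$.

Adding the influential vertices and the large repair terms, the fooled classifiers have $\nu$-measure at most $G+5\delta/8$. This completes the proof of Theorem 3. ∎
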